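# Optimal Update Schedules for Batch Asynchronous Q-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In batch asynchronous $Q$-learning, the user decides which entries of the table to update at each time, and with which step sizes. We determine how much this freedom is worth. Consider discounted Markov decision processes with $n$ decision states, $m$ actions and effective horizon $H=1/(1-\gamma)$, sampled through a simulator. Under the best data-independent choice of batches and step sizes, the number of samples that $Q$-learning needs for accuracy $\varepsilon$ is, up to logarithmic factors,
$$\frac{nH^3}{\varepsilon^2}\,\min\{m^n,\ mH\}.$$
Thus, on every fixed state and action space, a fixed order of updates gives the unmodified $Q$-learning rule the minimax exponent $H^3$. Synchronous updating cannot achieve this with any step sizes. On the other hand, once $n\ge 1+\log_m H$, no such schedule improves on the exponent $H^4$. For $n\ge 8H$, the lower bound holds without logarithmic loss for a larger class of methods, which includes target networks, averaged targets and fitted $Q$-iteration with fresh samples.

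## 1 Introduction and Literature Review

### 1.1 Literature Review

The $Q$-learning algorithm [17] applies stochastic approximation to the Bellman equation of a Markov decision process (MDP). Given a state-action pair $z$ and a sampled next state $X$, it performs the update
$$Q(z)\leftarrow(1-\alpha)Q(z)+\alpha\big[R(z)+\gamma\max_a Q(X,a)\big].\tag{1}$$
This rule leaves open which pairs are updated, in what order, and with what step sizes $\alpha$. We call these choices the *schedule*.

For asymptotic convergence, the schedule matters very little [15]. Step sizes may be indexed by time, which is a global clock, or by the number of updates of the pair, which is a local clock [4]. Karandikar and Vidyasagar [8] formulate batch asynchronous stochastic approximation (BASA), in which an arbitrary subset of the components is updated at each time. They motivate batches as a way of trading memory against time, and they leave open whether the choice of clock improves the speed of convergence. This leads to the question studied here: how fast can (1) converge when the batches and the clocks are chosen as well as possible?

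Write $H=1/(1-\gamma)$, and ignore logarithmic factors. With $n$ states, $m$ actions and a simulator, the minimax number of samples for estimating the optimal action-value function within $\varepsilon$ is $nmH^3/\varepsilon^2$ [2]. It is attained by model-based methods [2] and by variance reduction [13, 16], both of which abandon (1).

The closest earlier work is that of Li, Cai, Chen, Wei and Chi [10]. They show that synchronous $Q$-learning needs at most $nmH^4/\varepsilon^2$ samples, and that the exponent drops to $H^3$ when there is only one action. They also construct an MDP with four states and two actions on which $H^4/\varepsilon^2$ iterations are necessary, for constant or rescaled linear step sizes. The cause is the upward bias of a maximum of noisy estimates, pointed out in [14].

For sampling along a Markov trajectory, finite-time bounds are given in [11, 10] and, in terms of hitting times, in [12]. The last paper includes a lower bound for arbitrary predictable step sizes, which concerns the cost of exploration. To our knowledge, it has not been known whether the extra factor $H$ is inherent in (1) or is a consequence of the schedules that have been analyzed.

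### 1.2 Contributions of the Paper

We find the optimal sample complexity of (1) over all data-independent schedules, up to logarithmic factors, for all $n$ and $m$.

The upper bound comes from a schedule that updates one action per state for a long period, and then moves on to another policy. We show that overestimation stays below $\varepsilon$ and does not accumulate from one policy to the next. In particular, this schedule attains the exponent $H^3$ on the example of [10], without knowing anything about it. Its cost is proportional to the number $m^n$ of policies.

The lower bound shows that this cost cannot be avoided, except by paying $H^4$. A schedule must either give each policy samples of its own, or let several policies share samples. We prove that sharing forces overestimation on an MDP in which those policies are tied. The argument allows arbitrary batches, step sizes, delays and iterate averaging.

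Several ingredients are borrowed. The hard instances build on the slowly absorbing chains of [2] and the tied actions of [10]. Halving the step size in stages is a familiar device [6]. Each period of our schedule solves an optimal stopping problem, an idea related to the policy iteration method of [3]. Replacing a random policy by the conditional law of its next action goes back to [5].

Section 2 contains the main theorems. Section 3 treats synchronous updating, target networks, optimal stopping and adaptive schedules.

## 2 Batch Asynchronous Q-Learning

### 2.1 Problem Set-Up

We consider MDPs with $n\ge1$ *decision states*, each having $m\ge2$ actions, and two further states having one action each. There are $d=nm+2$ state-action pairs. A pair $z$ has a reward $R(z)\in[0,1]$ and a transition law $P(\cdot|z)$. The discount factor is $\gamma\in[1/2,1)$. A policy $\pi$ assigns an action to each state, so there are $m^n$ policies. We write $Q^\pi$ for the action-value function of $\pi$, and $Q^*$ for the optimal one. The letters $c,C$ denote positive absolute constants.

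At time $t=0,\dots,T-1$, a batch $S(t)$ of pairs is selected. For each $z\in S(t)$, one *query* returns a next state $X_{t,z}$, and
$$Q_{t+1}(z)=(1-\alpha_{t,z})Q_t(z)+\alpha_{t,z}\big[R(z)+\gamma\max_aQ_t(X_{t,z},a)\big],\tag{2}$$
where $\alpha_{t,z}\in[0,1]$. The remaining entries are unchanged.

We allow two further choices. Each query may read each entry of the table with a delay of its own. Also, the output $\hat Q$ may be any convex combination of $Q_0,\dots,Q_T$. A *schedule* specifies $T$, the batches, the step sizes, the delays and the output weights. Its *cost* is the expected number of queries. It is *$\varepsilon$-accurate* if
$$E\|\hat Q-Q^*\|_\infty^2\le\varepsilon^2$$
for every MDP with the given $n,m,\gamma$. We study two questions:

**(Q1)** Can a suitable schedule remove the extra factor $H$?

**(Q2)** What is the least cost of an $\varepsilon$-accurate schedule?

### 2.2 Assumptions and Theorem Statements

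**(G)** Each query of $z$ returns a fresh sample from $P(\cdot|z)$.

**(S)** The schedule is data-independent. It may depend on $n,m,\gamma,\varepsilon$ and on its own randomness, but not on the MDP or the samples.

**(I)** The initial table is $Q_0=0$.

We comment on these assumptions.

1. Assumption (S) permits synchronous, cyclic and randomly drawn batches, with local or global clocks. The step sizes need not be monotone. It excludes batches that are determined by the sampled trajectory.
2. Under (I), all entries stay in $[0,H]$. Hence an error of at most $\varepsilon/2$ with probability $1-\varepsilon^2/(2H^2)$ implies $\varepsilon$-accuracy.
3. The two single-action states serve as absorbing states in the lower bound. If one prefers $n\ge3$ states that all have $m$ actions, the same proofs give Theorem 1 unchanged, and Theorem 2 with $n-2$ in place of $n$.

Next we describe the new schedule. Let $\varepsilon\in(0,1]$ and $\delta\in(0,1)$, and let $\pi_1,\dots,\pi_J$ be a list of policies. For a sufficiently large absolute constant $C_0$, set
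$$L=C_0\log\frac{dJH}{\varepsilon\delta},\qquad K=1+\Big\lceil\log_2\frac{4H^2}{\varepsilon}\Big\rceil,\qquad N=\Big\lceil\frac{160LH^3}{\varepsilon^2}\Big\rceil .$$
The *phase* of $\pi_j$ uses the batch $\{(x,\pi_j(x)):x\text{ a state}\}$ throughout. It consists of $K$ stages of $N$ time steps each, and stage $k=1,\dots,K$ uses the step size
$$\alpha_k=\frac{2^{-k}\varepsilon}{10HL}.\tag{3}$$
The phases are run in order on the same table. There are no resets, delays or averaging.

**Theorem 1.** *Suppose (G) and (I) hold.*

*(a) Let $\pi$ occur in the list, and suppose every pair is updated in that phase or in a later one. Then, with probability at least $1-\delta$, the final table satisfies*
$$Q^\pi-\varepsilon\le Q_T\le Q^*+\varepsilon .$$
*The cost is $J(n+2)KN$.*

*(b) Define $L$ with $J=1$, and update all pairs with the step size $\varepsilon^2/(80H^3L)$ for*
$$T=\big\lceil 80LH^4\varepsilon^{-2}\log(8H^2/\varepsilon)\big\rceil$$
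*steps. Then $\|Q_T-Q^*\|_\infty\le\varepsilon$ with probability at least $1-\delta$.*

The rate in part (b) is due to [10]. We include its short proof for completeness.

**Theorem 2.** *There is an absolute constant $H_0$ such that, for $H\ge H_0$ and $\varepsilon\in(0,1]$, every $\varepsilon$-accurate schedule satisfying (G), (S) and (I) has cost at least*
$$\frac{c}{\log^4H}\cdot\frac{nH^3}{\varepsilon^2}\min\{m^n,mH\}.$$

**Corollary 1.** *Under the hypotheses of Theorem 2, the infimum $M^*$ of the costs of $\varepsilon$-accurate schedules satisfies*
$$\frac{c}{\log^4H}\ \le\ \frac{M^*}{nH^3\varepsilon^{-2}\min\{m^n,mH\}}\ \le\ C\log^2\frac{nmH}{\varepsilon}.$$

*Proof.* Apply Theorem 1 with accuracy $\varepsilon/2$ and $\delta=\varepsilon^2/(2H^2)$. If $m^n\le mH$, use part (a) with all $m^n$ policies followed by the $m$ constant policies. Otherwise use part (b). The lower bound is Theorem 2. ∎

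Both schedules in Theorem 1 use a global clock. In this model, therefore, local clocks improve the optimal worst-case cost by at most a logarithmic factor.

### 2.3 An Exponential Inequality for a Single Update

The proof of Theorem 1 rests on a quadratic change of variable, whose curvature absorbs the variance of the samples. This takes the place of the total variance calculation in [2].

Set $\eta=\varepsilon/(4H^2)$ and $\kappa=\eta H$. We treat the two signs of the error together. In the *upper case*, let $\sigma=1$ and $Q^{\rm ref}=Q^*$. In the *lower case*, let $\sigma=-1$ and $Q^{\rm ref}=Q^\pi$ for a fixed policy $\pi$. Define
$$\psi(s)=s+\sigma\eta s^2,\qquad u_t(z)=\sigma\big[\psi(Q_t(z))-Q^{\rm ref}(z)\big]-3\kappa H+\kappa .$$
On $[0,H]$ we have $1/2\le\psi'\le3/2$. Also $u_t(z)+\kappa\le2H$ at all times.

Call $z$ *settled* if $u_t(z)\le\kappa$. Since $\sigma s\le\sigma\psi(s)$, a settled pair satisfies
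$$\sigma\big[Q_t(z)-Q^{\rm ref}(z)\big]\le3\kappa H<\varepsilon.\tag{4}$$
In the upper case, every pair is called *relevant*. In the lower case, the relevant pairs are the $(y,\pi(y))$. Let $\bar u_t(y)$ be the maximum of $u_t$ over the relevant pairs at state $y$. We write $E_t$ for conditional expectation given the history before the queries at time $t$.

**Lemma 1.** *Suppose $z$ is updated at time $t$, without delays, with a step size $\alpha\in(0,1/2]$. Let $\lambda=\eta/(5\alpha)$. Then*
$$E_t\,e^{\lambda u_{t+1}(z)}\le\exp\Big(\lambda\Big[(1-\alpha)u_t(z)-\alpha\kappa+\alpha\gamma\sum_yP(y|z)\big(\bar u_t(y)-\kappa\big)\Big]\Big).\tag{5}$$

*Proof.* Let $s=Q_t(z)$, and let $Y\in[0,H]$ be the bracketed target in (2). Since $\psi$ is quadratic,
$$u_{t+1}(z)-u_t(z)=\alpha\sigma[\psi(Y)-\psi(s)]-\eta\alpha(1-\alpha)(Y-s)^2.$$
Put $\zeta=\sigma(\eta/5)[\psi(Y)-\psi(s)]$. Then $|\zeta|\le1/2$, and
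$$\zeta^2\le\tfrac9{100}\eta^2(Y-s)^2\le\lambda\eta\alpha(1-\alpha)(Y-s)^2 .$$
Thus $\lambda[u_{t+1}(z)-u_t(z)]\le\zeta-\zeta^2$. The inequality $e^{\zeta-\zeta^2}\le1+\zeta$, valid for $\zeta\ge-1/2$, gives
$$E_t\,e^{\lambda[u_{t+1}(z)-u_t(z)]}\le1+E_t\zeta\le e^{E_t\zeta}.\tag{6}$$

For $r\in[0,1]$ and $w\in[0,H]$ we have $|(r+\gamma w)^2-\gamma w^2|\le H$. Indeed, convexity gives $(r+\gamma w)^2\le Hr^2+\gamma w^2$, while $(\gamma^2-\gamma)w^2\ge-H$. Hence
$$|\psi(r+\gamma w)-r-\gamma\psi(w)|\le\kappa.$$
Combining this with the monotonicity of $\psi$ and the Bellman equation for $Q^{\rm ref}$, we obtain in both cases
$$\sigma\big[E_t\psi(Y)-Q^{\rm ref}(z)\big]\le\kappa+\gamma\sum_yP(y|z)\big(\bar u_t(y)+3\kappa H-\kappa\big).$$
Subtract $\sigma[\psi(s)-Q^{\rm ref}(z)]=u_t(z)+3\kappa H-\kappa$, and use $(1-\gamma)H=1$. The result is
$$E_t\zeta\le\lambda\alpha\Big[-u_t(z)-\kappa+\gamma\sum_yP(y|z)\big(\bar u_t(y)-\kappa\big)\Big].$$
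Substitution in (6) proves (5). ∎

### 2.4 Proof of Theorem 1

**Lemma 2.** *Suppose that, at the start of a phase, all relevant pairs outside its batch are settled. Then, with conditional probability at least $1-\delta/(2J)$, all pairs in the batch are settled at the end of the phase.*

*Proof.* Let $\pi_j$ be the policy of the phase. Entries outside the batch do not change, so throughout the phase
$$\bar u_t(y)-\kappa\le u_t(y,\pi_j(y))^+.\tag{7}$$
Put $U_k=2^{1-k}H$. At the start of the phase, $u_t\le U_0$. Condition on the history at the start of stage $k$, and suppose that $u_t\le U_{k-1}$ on the batch at that time.

By (3), Lemma 1 applies during this stage with $\lambda=L/U_k$. Moreover, $\lambda\alpha_k\kappa=\vartheta$, where $\vartheta=\varepsilon^2/(80H^3)$. Let $f_s$ be the maximum over the batch of $Ee^{\lambda u(z)}$ after $s$ steps of the stage. Apply (5), (7), the convexity of the exponential, and $e^{\lambda u^+}\le e^{\lambda u}+1$. This gives
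$$f_{s+1}\le e^{-\vartheta}\big[(1-\alpha_k)f_s+\alpha_k(f_s+1)\big]=e^{-\vartheta}(f_s+\alpha_k).$$
It is here that we use the presence of only one action per state in the batch.

Since $f_0\le e^{2L}$ and $N\vartheta\ge2L$, it follows that
$$f_N\le1+\alpha_k/\vartheta\le2/\eta .$$
By Markov's inequality, $u\le U_k$ on the batch at the end of the stage, except with probability $2d\eta^{-1}e^{-L}$. Finally, $U_K\le\kappa$, and $2Kd\eta^{-1}e^{-L}\le\delta/(2J)$ when $C_0$ is large enough. ∎

*Proof of Theorem 1(a).* In the upper case, every pair is settled initially because $Q_0=0$. By Lemma 2 and induction, every pair is settled after each phase, with probability at least $1-\delta/2$.

In the lower case, there are no relevant pairs outside the batch during the phase of $\pi$. Lemma 2 therefore settles all relevant pairs in that phase. By induction, its hypothesis holds in each later phase. With probability at least $1-\delta/2$, every pair updated in the phase of $\pi$ or afterwards is thus settled at the end. Now apply (4). ∎

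*Proof of Theorem 1(b).* Take $\pi$ to be optimal, and consider either case. Here $\lambda=L/\kappa$. Write $\omega_t=\max_zu_t(z)^+$, and define
$$e_{t+1}(z)=u_{t+1}(z)-(1-\alpha)u_t(z)-\alpha(\gamma\omega_t-\kappa).$$
Lemma 1 gives $E_te^{\lambda e_{t+1}(z)}\le1$. By Jensen's inequality, the same holds with $\lambda$ replaced by any number in $[0,\lambda]$. Hence the sum $\sum_{s=1}^{t}(1-\alpha)^{t-s}e_s(z)$ exceeds $\kappa$ with probability at most $e^{-L}$.

For large $C_0$ we have $2dTe^{-L}\le\delta$. Outside an event of this probability, unrolling the recursion gives, in both cases and for all $t\le T$,
$$\omega_t\le2H(1-\alpha)^t+\gamma\sum_{s<t}\alpha(1-\alpha)^{t-1-s}\omega_s .$$
By induction, $\omega_t\le2H(1-\alpha/H)^t$. The choice of $T$ yields $\omega_T\le\kappa$, and (4) applies. ∎

### 2.5 Proof of Theorem 2

Until the final step of the proof, the schedule is deterministic and $\varepsilon\in(0,2]$.

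**Weights and windows.** Number the queries $1,\dots,M$ in time order, breaking ties arbitrarily. Let $z_i$ be the pair of query $i$, and $X_i$ its sampled state. Let $Q^{(i)}$ be the table that it reads, and put $Q^{(M+1)}=\hat Q$. Unrolling (2) gives
$$Y_i=R(z_i)+\gamma\max_aQ^{(i)}(X_i,a),\qquad Q^{(i)}(z)=\sum_{k<i:\,z_k=z}w_{ik}Y_k.\tag{8}$$
The weights depend only on the schedule, and they satisfy
$$w_{ik}\ge0,\qquad\sum_{k<i:\,z_k=z}w_{ik}\le1\quad\text{for all }i,z.\tag{9}$$

In all our instances, the two single-action states, denoted $\top$ and $\bot$, are absorbing with rewards $1$ and $0$. Therefore $Q^{(i)}(\bot)=0$. The numbers
$$h_i=Q^{(i)}(\top)/H\in[0,1]$$
are deterministic and do not depend on the instance.

Call $(i,z)$ *good* if $\sum_{k<i:\,z_k=z}w_{ik}h_k\ge7/8$. For a good $(i,z)$, list the queries $k$ of $z$ with $w_{ik}>0$ from latest to earliest. Stop as soon as their total weight is at least $1/4$. The resulting set is the *window* $W(i,z)$, and its size is denoted by $\nu(i,z)$. If $(i,z)$ is not good, set $\nu(i,z)=0$. For a good $(i,z)$, the definitions give
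$$\sum_{k\in W(i,z)}w_{ik}h_k\ge\frac18,\qquad\sum_{k\le\min W(i,z):\,z_k=z}w_{ik}\ge\frac12.\tag{10}$$

**The instances.** Let $\ell=\min\{n,1+\lceil\log_mH\rceil\}$. Choose distinct decision states $x_1,\dots,x_\ell$ and arrange them in a cycle, with indices taken modulo $\ell$. Let $M_c$ be the number of queries at these states.

All decision pairs have reward zero. A *live* pair at $x_j$ moves to $x_{j+1}$ with probability $\gamma$, and to each of $\top,\bot$ with probability $(1-\gamma)/2$. Every other decision pair moves to $\bot$, so its estimate stays at zero. We use two kinds of instance:

- In $\mathcal M_\pi$, where $\pi$ is one of the $m^\ell$ policies on the cycle, the live pairs are the $(x_j,\pi(x_j))$.
- In $\mathcal M_{\rm all}$, every pair on the cycle is live.

Put $q=\gamma^2$. In each instance, every live pair has the optimal value
$$v=\frac{\gamma}{2(1-q)}\ge\frac H6 .$$
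We assume that the mean square error is at most $\varepsilon^2$ on $\mathcal M_{\rm all}$, and also on average over the $\mathcal M_\pi$. Write $\rho=\varepsilon/v$. Since $\ell\le2+\log_2H$, we may choose $H_0$ so that
$$q^{-\ell}\le2,\qquad\rho\le\frac1{512\,\ell}.\tag{11}$$

For a query $k$ of a live pair, let $x_k^+$ be the next state on the cycle. Represent the transition by independent variables $B_k$ and $\xi_k$, where $B_k$ is Bernoulli with mean $\gamma$ and $\xi_k$ is a uniform sign. Then
$$Y_k=\gamma B_k\max_aQ^{(k)}(x_k^+,a)+\gamma Hh_k(1-B_k)\frac{1+\xi_k}2.\tag{12}$$

**The backward walk.** Given a random action sequence $a_1,a_2,\dots$, define a walk on the queries as follows. Start at $i_0=M+1$. From $i_{j-1}=i$, move to an earlier query $k$ of the pair $(x_j,a_j)$ with probability $w_{ik}$. With the remaining probability, move to an absorbing symbol $\dagger$. Every function of a query is set to zero at $\dagger$.

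Let $\tau$ be independent of the actions and the walk, with $\Pr\{\tau=j\}=(1-q)q^{j-1}$ for $j\ge1$. For any nonnegative numbers $b_j$ and any integer $r\ge0$,
$$E\,b_{\tau+r}\le q^{-r}E\,b_\tau.\tag{13}$$
Put $I=i_\tau$ and $A=a_{\tau+1}$, and let $\phi_k$ be the law of $A$ given $I=k$. (Choose $\phi_k$ arbitrarily if this event is null.) Let $A'$ be a fresh draw from $\phi_I$, and define
$$p=\Pr\{I\ne\dagger,\ A\ne A'\}.$$
Thus $p$ measures how often the same query is followed by different actions. In the next two lemmas, $\pi$ is uniformly random and $a_j=\pi(x_j)$.

**Lemma 3.** *Let $\mu^\pi_k=\Pr\{I=k\mid\pi\}$. Then*
$$E\,h_I\ge1-\rho,\tag{14}$$
$$E\sum_{j\ge1}\nu\big(i_j,(x_{j+1},a_{j+1})\big)\le\frac{2M_c}m,\tag{15}$$
$$m^{-\ell}\sum_\pi\sum_k(\mu_k^\pi h_k)^2\le\frac{\varepsilon^2}{Hv^2}.\tag{16}$$

*Proof.* In $\mathcal M_\pi$, the maximum in (12) is attained at the live action. Expanding the output $F_\pi=\hat Q(x_1,\pi(x_1))$ gives
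$$F_\pi=\sum_kD_k\,\gamma Hh_k(1-B_k)\frac{1+\xi_k}2 .$$
Here $D_k$ is a sum over the possible paths of the walk from $M+1$ to $k$. Each path contributes the product of its weights, times a factor $\gamma B_i$ for each intermediate query $i$. These queries are distinct and later than $k$, so
$$ED_k=\sum_{j\ge1}q^{j-1}\Pr\{i_j=k\mid\pi\}=\frac{\mu_k^\pi}{1-q}.$$
Consequently $EF_\pi=v\sum_k\mu_k^\pi h_k$. Averaging over $\pi$ and using the accuracy assumption proves (14).

The variables $\chi_k=\sqrt H(1-B_k)\xi_k$ are centered and orthonormal. Since no $D_k$ involves the signs, $E[F_\pi\chi_k]=\sqrt H\,v\mu_k^\pi h_k$. Bessel's inequality, applied to $F_\pi-v$ and averaged over $\pi$, gives (16).

Suppose $(i_j,(x_{j+1},a_{j+1}))$ is good. By (10), with probability at least $1/2$ the walk survives and the interval $[i_{j+1},i_j)$ contains the whole window. These intervals are disjoint. Thus the left side of (15) is at most twice the expected number of queries of pairs that are live in $\mathcal M_\pi$. That expectation is $M_c/m$. ∎

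The next lemma shows that a small budget forces policies to share queries.

**Lemma 4.** *If $M_c\le m^\ell Hv^2/(16\varepsilon^2)$, then $p\ge1/(4\ell)$.*

*Proof.* We try to recover $\pi$ from $I$ alone. Starting at $I$, draw an action from $\phi_I$ and record it as the guess for the next state. Simulate one step of the walk with this action, and repeat from the new query. After $\ell$ guesses we have a policy $\hat\pi$. Declare failure if $\dagger$ is met before the guesses are complete.

The simulation can be coupled with the true walk so that they agree until the first wrong guess. By (13), the probability that the first failure or wrong guess occurs at offset $r$ is at most $q^{-r}(p+\Pr\{I=\dagger\})$. Also $\Pr\{I=\dagger\}\le\rho$ by (14). Summing over $0\le r<\ell$ gives
$$\Pr\{\hat\pi=\pi\}\ge1-2\ell(p+\rho).$$

On the other hand, $\hat\pi$ and $\pi$ are conditionally independent given $I$. Hence
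$$\begin{aligned}\Pr\{\hat\pi=\pi\}&\le m^{-\ell}\sum_k\max_\pi\mu_k^\pi\\&\le m^{-\ell}\sum_k\Big(\sum_\pi(\mu_k^\pi h_k)^2\Big)^{1/2}+m^{-\ell}\sum_k\sum_\pi\mu_k^\pi(1-h_k)\\&\le\Big(\frac{M_c\varepsilon^2}{m^\ell Hv^2}\Big)^{1/2}+\rho\ \le\ \frac14+\rho .\end{aligned}$$
The last line uses Cauchy–Schwarz over the $M_c$ queries, together with (16) and (14). By (11), we conclude that $2\ell p\ge3/4-3\ell\rho\ge1/2$. ∎

We also need a lower bound on the fluctuations generated within a window. We use Harris's inequality [7]: two coordinatewise nondecreasing functions of independent signs have nonnegative covariance.

**Lemma 5.** *Let $z$ be live, and let $(i,z)$ be good with $\nu(i,z)\le\bar\nu$. Let $D$ be a function of the variables $B_k,\xi_k$. Suppose that, for each $k\in W(i,z)$, changing $\xi_k$ from $-1$ to $1$ always raises $D$ by at least $\frac12\gamma H(1-B_k)w_{ik}h_k$. Then*
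$$E|D|\ge\frac1{64}\,(1+3\bar\nu/H)^{-1/2}.$$

*Proof.* Put $Z=\sum_{k\in W(i,z)}w_{ik}h_k(1-B_k)\xi_k$. Condition on everything except the signs in the window. Then $D-\gamma HZ/4$ and $\operatorname{sign}Z$ are both nondecreasing, and the latter has mean zero. Harris's inequality gives
$$E|D|\ge E[D\operatorname{sign}Z]\ge\frac{\gamma H}4E|Z|.$$
Write $\nu=\nu(i,z)$ and $Z_0=\sum_{k\in W(i,z)}(1-B_k)\xi_k$. The quantity $E|Z|$ is a symmetric convex function of the coefficients $w_{ik}h_k$. Replacing them by their average and using (10), we get $E|Z|\ge E|Z_0|/(8\nu)$.

With $s=\nu/H$, we have $EZ_0^2=s$ and $EZ_0^4\le s+3s^2$. By Hölder's inequality,
$$E|Z_0|\ge\frac{(EZ_0^2)^{3/2}}{(EZ_0^4)^{1/2}}\ge\frac s{\sqrt{1+3s}}.$$
Combine these estimates with $\gamma\ge1/2$. ∎

We can now show that sharing is expensive.

**Lemma 6.** *Suppose a backward walk, driven by any random action sequence, satisfies (14), (15) and $p\ge1/(4\ell)$. Then*
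$$M_c\ge\frac{c\,mH^4}{\ell^3\varepsilon^2}.$$

*Proof.* All targets and tables in this proof refer to $\mathcal M_{\rm all}$.

*Step 1: accuracy limits the gain from maximization.* For a query $k$ on the cycle, let $y_k=EY_k$, and define
$$g_k=E\Big[\max_aQ^{(k)}(x_k^+,a)-\sum_a\phi_k(a)Q^{(k)}(x_k^+,a)\Big].$$
Since $\max\{s,s'\}=(s+s'+|s-s'|)/2$,
$$g_k\ge\frac12\sum_{a,b}\phi_k(a)\phi_k(b)\,E\big|Q^{(k)}(x_k^+,a)-Q^{(k)}(x_k^+,b)\big|.\tag{17}$$
Taking expectations in (12) gives
$$y_k=\frac\gamma2h_k+q\sum_a\phi_k(a)\,EQ^{(k)}(x_k^+,a)+qg_k.\tag{18}$$
Average (18) over the law of $I$. By (8), the middle term becomes $qEy_{i_{\tau+1}}$. The geometric law of $\tau$ implies that $Ey_{i_\tau}-qEy_{i_{\tau+1}}=(1-q)Ey_{i_1}$. Therefore
$$Ey_{i_1}=v\,Eh_I+\frac q{1-q}\,Eg_I .$$
The left side is an average of the numbers $E\hat Q(x_1,a)$, so it is at most $v+\varepsilon$. By (14), $vEh_I\ge v-\varepsilon$. Since $q/(1-q)\ge H/6$, we obtain
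$$Eg_I\le12\varepsilon/H.\tag{19}$$

*Step 2: many comparisons involve short windows.* Put $\bar\nu=128\ell M_c/(mH)$. Call $(i,z)$ *short* if it is good and $\nu(i,z)\le\bar\nu$.

By Markov's inequality, (13) and (14), the probability that $I\ne\dagger$ and $(I,(x_I^+,A))$ is not good is at most $8E[1-h_{i_{\tau+1}}]\le16\rho$. Since $\Pr\{\tau=j\}\le2/H$, the bound (15) gives
$$E\,\nu(I,(x_I^+,A))\le\frac{4M_c}{mH}.$$
Hence the window size exceeds $\bar\nu$ with probability at most $1/(32\ell)$. The same estimates hold for $A'$.

Consider the event that $I\ne\dagger$, that $A\ne A'$, and that both $(I,(x_I^+,A))$ and $(I,(x_I^+,A'))$ are short. Its probability is at least
$$\frac1{4\ell}-32\rho-\frac1{16\ell}\ge\frac1{8\ell}.\tag{20}$$

*Step 3: each such comparison produces a gain.* Fix a query $i$ on the cycle and distinct pairs $z,z'$ at $x_i^+$, with $(i,z)$ and $(i,z')$ both short. Label them so that $\min W(i,z)>\min W(i,z')$, and put $D=Q^{(i)}(z)-Q^{(i)}(z')$. Noise entering at $z$ can travel around the cycle and reach $z'$. We must check that it does not cancel in $D$.

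Take $k\in W(i,z)$, and let $\alpha$ be the step size of that query. Changing $\xi_k$ from $-1$ to $1$ raises $Y_k$ by $\Delta=\gamma H(1-B_k)h_k$, and it raises the updated entry by $\alpha\Delta$. The updates are monotone and nonexpansive in the maximum norm. By induction, every subsequent entry and every other target rises by an amount in $[0,\alpha\Delta]$, even with delays. Targets with index less than $k$ do not change.

By the definition of the windows, the queries of $z$ later than $k$ have total weight less than $1/4$ in $Q^{(i)}(z)$. By our labeling, the same is true of the queries of $z'$ later than $k$ in $Q^{(i)}(z')$. For the recursion (2), the positive weight $w_{ik}$ equals $\alpha$ times one minus the total weight of the later queries of $z$. Hence $w_{ik}\ge3\alpha/4$. It follows that $D$ rises by at least
$$w_{ik}\Delta-\frac{\alpha\Delta}4\ge\frac{w_{ik}\Delta}2 .$$
Thus Lemma 5 applies to $D$.

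Combining this with (17), (19) and (20) gives
$$\frac{12\varepsilon}H\ge\frac1{1024\,\ell}\,(1+3\bar\nu/H)^{-1/2}.$$
For $H_0$ large enough, this forces $\bar\nu\ge cH^3/(\ell^2\varepsilon^2)$. The definition of $\bar\nu$ now yields the claim. ∎

*Proof of Theorem 2.* By Lemmas 3, 4 and 6, a deterministic schedule that meets our accuracy assumption satisfies
$$M_c\ge\frac{cH^3}{\varepsilon^2}\min\Big\{m^\ell,\frac{mH}{\ell^3}\Big\}\ge\frac{cH^3}{\ell^3\varepsilon^2}\min\{m^n,mH\}.\tag{21}$$
Now consider a random $\varepsilon$-accurate schedule with $\varepsilon\le1$. Conditionally on the schedule, add its mean square error on $\mathcal M_{\rm all}$ to its average mean square error on the $\mathcal M_\pi$. This sum has expectation at most $2\varepsilon^2$. With probability at least $1/2$, it is therefore at most $(2\varepsilon)^2$. Hence (21) holds for $EM_c$, with a smaller constant.

There are $\lfloor n/\ell\rfloor\ge n/(2\ell)$ disjoint choices for the cycle, and the bound holds for each of them. Summing, and using $\ell\le2+\log_2H$, completes the proof. ∎

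## 3 Applications to Reinforcement Learning

Throughout this section $\varepsilon\in(0,1]$. In the lower bounds, $H\ge H_0$, with $H_0$ enlarged if necessary. Random schedules are handled as in the last step above, so we prove these bounds for deterministic schedules and $\varepsilon\le2$.

### 3.1 Synchronous Updating With Arbitrary Step Sizes

The schedule of Theorem 1(a) uses both partial batches and nonmonotone step sizes. The next result shows that the batches are indispensable.

**Theorem 3.** *Suppose (G), (S) and (I) hold. Suppose also that at each time $t$ all pairs are updated, without delays, with a common step size $\beta_t\in[0,1]$. If the schedule is $\varepsilon$-accurate, then its cost is at least $c\,nmH^4/\varepsilon^2$, for every $n\ge1$.*

*Proof.* Use the construction of Section 2.5 with $\ell=1$, but drive the walk by independent uniform actions. The weights and the numbers $h_i$ depend only on the times of the queries. Hence the sequence of times visited by the walk has the same law as under a fixed policy, and (14) still holds.

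The time intervals crossed by successive steps are disjoint. By (10), the left side of (15) is thus at most $2T=2M_c/m$. Finally,
$$p=(1-1/m)\Pr\{I\ne\dagger\}\ge1/4.$$
Lemma 6 gives $M_c\ge cmH^4/\varepsilon^2$ for each of the $n$ decision states. ∎

This extends the synchronous lower bound of [10] to all step sizes and to averaged outputs. For fixed $n$ and $m$, Theorems 1 and 3 show that partial batches save a factor of $H$, up to logarithms, over every synchronous schedule.

### 3.2 Target Networks and Averaged Targets

In the BASA framework of [8], a measurement may depend on the entire history of the iterates. Accordingly, define an *averaging scheme* to be any procedure of the form (8) and (9), with fresh samples, whose queried pairs and weights are data-independent. The weights need not arise from a recursion such as (2).

This class includes the zero-initialized tabular versions of periodically copied and exponentially averaged target networks, averaged targets [1], and phased $Q$-learning [9]. It also includes iterations that are anchored at zero.

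**Theorem 4.** *If $n\ge8H$, every $\varepsilon$-accurate averaging scheme has cost at least $c\,nmH^4/\varepsilon^2$.*

*Proof.* We replace the cycle by a path in a hidden order. Let $\ell=\lfloor H\rfloor$, and draw distinct decision states $x_1,\dots,x_\ell$ uniformly at random. Define $\mathcal M_\pi$ and $\mathcal M_{\rm all}$ as before, but with $x_{\ell+1}=\bot$. A live pair at $x_1$ now has value $(\gamma/2)\sum_{j=1}^\ell q^{j-1}$. Note that $q^\ell\ge1/16$.

Drive the walk by a uniformly random $\pi$, and let expectations include the random path. The expansion in Lemma 3 gives $EF_\pi=(\gamma/2)\sum_{j=1}^\ell q^{j-1}Eh_{i_j}$. Accuracy therefore implies
$$\sum_{j=1}^\ell E[1-h_{i_j}]\le64\varepsilon.\tag{22}$$
Given the path and $i_j$, the next action is uniform. Define $g_k$ with $\phi_k$ uniform, and unroll (18). The mean output on $\mathcal M_{\rm all}$ exceeds $EF_\pi$ by $\sum_{j=1}^{\ell-1}q^jEg_{i_j}$. Hence
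$$\sum_{j=1}^{\ell-1}Eg_{i_j}\le32\varepsilon.\tag{23}$$

Set $\bar\nu=256M/(nm\ell)$. Call a good $(i,z)$ *short* if $\nu(i,z)\le\bar\nu$, and *long* otherwise. Call a query $i$ *slow* if $(i,z)$ is long for at least $nm/2$ decision pairs $z$.

Reveal the path and the policy one step at a time. The next pair is uniform among the pairs at unused states, and at most $nm/8$ pairs are excluded. At a slow query, order the long windows by their earliest elements. With probability at least $1/8$, the next pair belongs to the earlier half, rounded up. By (10), the walk then crosses at least half of all the long windows with probability at least $1/2$. These windows contain at least $nm\bar\nu/4$ queries.

The walk crosses each query at most once. The expected number of slow queries among $i_1,\dots,i_{\ell-1}$ is therefore at most
$$\frac{64M}{nm\bar\nu}=\frac\ell4 .$$
From a query that is not slow, the next pair fails to be long with probability at least $3/8$. By (22), the expected number of steps spent at $\dagger$ is at most $64\varepsilon$. Likewise, the expected number of steps whose next pair is not good is at most $512\varepsilon$. For large $H_0$, the expected number of short steps is thus at least
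$$\frac38\Big(\frac{3\ell}4-1-64\varepsilon\Big)-512\varepsilon\ge\frac\ell4 .$$

On a path, a sample taken at one state does not affect any other target at that state. So whenever $(i,z)$ is short and $z'$ is another pair at the same state of the path, Lemma 5 applies directly to $Q^{(i)}(z)-Q^{(i)}(z')$. Together with (17), (23) and $1-1/m\ge1/2$, this gives
$$32\varepsilon\ge\frac\ell4\cdot\frac1{256}\,(1+3\bar\nu/H)^{-1/2}.$$
Hence $\bar\nu\ge cH^3/\varepsilon^2$, and so $M\ge c\,nmH^4/\varepsilon^2$. ∎

Variance-reduced $Q$-learning [16] is not an averaging scheme, because it evaluates a sample against two tables and subtracts the results. Theorem 4 shows that some departure from (8) and (9), or from data-independence, is necessary for minimax optimality.

### 3.3 Optimal Stopping and Adaptive Schedules

For structured problems, a short list of policies can suffice. Call an MDP with $m=2$ an *optimal stopping problem* if the two single-action states are absorbing and action 1 always leads to them.

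**Corollary 2.** *For every optimal stopping problem, the phase of the constant policy 1 followed by the phase of the constant policy 2 gives $\|Q_T-Q^*\|_\infty\le\varepsilon$ with probability at least $1-\delta$. The cost is at most $CnH^3\varepsilon^{-2}\log^2(nH/(\varepsilon\delta))$.*

*Proof.* The upper case is as in Theorem 1(a). For the lower case, apply Lemma 2 to the first phase, with the constant policy 1 as reference. On that batch, its action-value function equals $Q^*$. The pairs in the batch are thus also settled with respect to an optimal policy. They include every pair outside the second batch, so Lemma 2 applies to the second phase with the optimal policy as reference. ∎

**Remark.** Assumption (S) cannot be dropped from Theorem 2. By [13], for $\varepsilon\le1$, a policy whose value is within $\varepsilon$ of optimal at every state can be found with high probability from $nmH^3/\varepsilon^2$ queries, up to logarithmic factors. An adaptive schedule can make these queries with step size zero and compute such a policy separately. It can then run the phase of that policy, followed by the $m$ constant phases. By Theorem 1(a), this attains error $2\varepsilon$ at the minimax cost, up to logarithmic factors.

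## 4 Conclusions and Future Work

We have shown that the best data-independent schedule for $Q$-learning costs a factor $\min\{m^{n-1},H\}$ more than the minimax rate, up to logarithms. Below the threshold $n=1+\log_mH$, updating one policy at a time is optimal. Above it, synchronous updating is optimal, and no choice of batches, clocks or delays changes the exponent.

Some questions remain. Our lower bounds use zero initialization and mean square error, and Corollary 1 leaves a logarithmic gap. We also do not know whether the threshold $n=1+\log_mH$ applies to general averaging schemes. Finally, the adaptive schedule of Section 3.3 relies on a separate solver. It would be of practical interest to know whether a simple rule, based only on greedy actions and visit counts, can attain the minimax rate on large state spaces.
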